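# Exact Local and Global Observability of Radial Grids from Smart Meter Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few buses of a distribution feeder are metered, but loads that stay constant over a short period can be inferred by solving the power flow equations of several time instants jointly. Available graph conditions for this coupled power flow (CPF) problem concern only the sparsity pattern of its Jacobian. This work treats the equations themselves, with voltage magnitude data. A radial grid is shown to be locally observable over $2K$ instants for *every* choice of line impedances if and only if its non-metered buses can be joined to meters by paths using no bus more than $K$ times. For $K=1$, this strengthens the sufficiency part of a theorem by Bhela, Kekatos, and Veeramachaneni, and corrects its necessity part. With one meter at any location, $O$ unknown loads require exactly $2O$ instants. One further instant makes the solution *globally* unique, unless the grid contains one of two configurations of non-metered leaves, in which case no number of instants does.

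## I. Introduction

A utility typically reads voltage magnitudes and power injections at only some buses of a feeder, so one set of readings rarely determines the grid state. If the unknown loads remain fixed while inverters change their outputs, however, successive readings constrain the same unknowns. The operator then needs to know where to place meters, how many instants to record, and whether the loads found are the true ones.

The CPF problem was introduced in [1] for two instants. Theorem 1 of [1] states that, on a radial grid, its Jacobian is generically invertible if and only if vertex-disjoint paths join the non-metered buses to metered ones. Longer horizons and meshed grids were studied in [2], [3]. For magnitude data, [3, Th. 2] gives a sufficient condition: the non-metered buses split into groups, one per pair of instants, each of which is matched to adjacent meters.

In these works, "generic" means that the non-zero entries of the Jacobian may be chosen independently. On a feeder, they are tied by the impedances and by the common loads. Such conditions therefore do not certify a given feeder, and they do not exclude distant solutions. Moreover, the necessity claimed in [1] fails, as Remark 1 shows.

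This work makes three contributions. First, Section III characterizes, for every even horizon, the placements for which the actual Jacobian has full rank for all impedances and almost all operating points. Second, it determines the number of instants needed by each feeder within a factor of two, within one instant for uniform X/R ratios, and exactly for a single meter. Third, Section IV gives a necessary and sufficient criterion for global uniqueness.

The use of paths, and of two instants per group of loads, comes from [1]–[3]. Treating conjugate variables as independent is a classical device in power flow analysis [4]. That one extra experiment removes finitely many distinguishable alternatives is known for differential models [5]; see also [6]. The task here is to find which loads are distinguishable.

*Notation:* Vectors and matrices are boldface, and sets are calligraphic. The conjugate of $z$ is $z^*$, angle brackets denote linear span, and $x^\pm:=\max\{\pm x,0\}$. The symbol $[P]$ is one if statement $P$ holds and zero otherwise.

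## II. Problem Formulation

### A. Modeling Preliminaries

Consider a single-phase radial grid without shunts, with substation $0$ and other buses $\mathcal N=\{1,\dots,N\}$. As in [1], bus $1$ is the only neighbor of the substation, since distinct feeders decouple. Bus $n$ has parent $\pi(n)$ and children $\mathrm{ch}(n)$, and is fed by line $n$ of impedance $z_n$. Throughout, impedances are *admissible*: $\operatorname{Re}z_n>0$ and $\operatorname{Im}z_n\ge0$. They are *uniform* if all lines have the same X/R ratio.

Let $s_n$ be the complex power consumed at bus $n$, and let $u_n=|V_n|^2$. Let $S_n$ be the power delivered by line $n$, and $\ell_n$ its squared current magnitude. The branch flow equations [7] are

$$
\begin{aligned}
S_n&=s_n+\sum_{k\in\mathrm{ch}(n)}(S_k+z_k\ell_k),&
\bar S_n&=\bar s_n+\sum_{k\in\mathrm{ch}(n)}(\bar S_k+z_k^*\ell_k),\\
u_{\pi(n)}&=u_n+z_n\bar S_n+z_n^*S_n+|z_n|^2\ell_n,&
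u_n\ell_n&=S_n\bar S_n .
\end{aligned}\tag{1}
$$

Physically, bars denote conjugates. A *complex solution* of (1) treats all variables, barred or not, as independent complex numbers. The equations are invariant under a common scaling of all variables and loads.

Set $\eta_n=\bar S_n/u_n$, $\bar\eta_n=S_n/u_n$, $a_n=1+z_n\eta_n$, and $\bar a_n=1+z_n^*\bar\eta_n$. For non-zero voltages, (1) becomes

$$
u_{\pi(n)}=a_n\bar a_nu_n,\qquad
\eta_n=\frac{\bar s_n}{u_n}+\sum_{k\in\mathrm{ch}(n)}\frac{\eta_k}{a_k},\qquad
\bar\eta_n=\frac{s_n}{u_n}+\sum_{k\in\mathrm{ch}(n)}\frac{\bar\eta_k}{\bar a_k}.\tag{2}
$$

At zero load, the *flat* solution has equal voltages and no flows. Let $\mathcal D$ be the open set of pairs $(u_0,\mathbf s)$, with $u_0>0$, for which it continues along $(u_0,\tau\mathbf s)$, $0\le\tau\le1$, with an invertible power flow Jacobian. The resulting *normal* solution is real analytic on $\mathcal D$. Its squared voltages are denoted by $U_n(u_0,\mathbf s)$.

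### B. Coupling Power Flow Problems

Partition $\mathcal N$ into three sets:

- the metered buses $\mathcal M\ne\emptyset$, where $s_n$ and $u_n$ are known;
- the conventional buses $\mathcal C$, where only $s_n$ is known;
- the $O\ge1$ non-metered buses $\mathcal O$.

Write $\mathcal B=\mathcal M\cup\mathcal C$. Given the data $(u_0^t,\mathbf s_{\mathcal B}^t,\mathbf u_{\mathcal M}^t)$ for $t=1,\dots,T$, the CPF problem seeks $T$ voltage profiles with $V_0^t>0$ that fit the data and share the same loads $\mathbf s_{\mathcal O}$. The problem of [1] is the case $T=2$.

An *operating point* consists of $\mathbf s_{\mathcal O}$ and $(u_0^t,\mathbf s_{\mathcal B}^t)_{t=1}^T$, with each instant lying in $\mathcal D$. Its data are generated by the normal solutions. Using $(u_0^t,\mathbf s^t)$ as local coordinates for the states shows that the CPF Jacobian has full column rank exactly when

$$
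\mathbf H=\left[\frac{\partial U_m(u_0^t,\mathbf s^t)}{\partial(\operatorname{Re}\mathbf s_{\mathcal O},\operatorname{Im}\mathbf s_{\mathcal O})}\right]_{m\in\mathcal M,\ t\le T}\tag{3}
$$

has rank $2O$. The grid is *locally observable over $T$ instants* if this holds at some operating point. Operating points form a connected open set, so by analyticity it then holds at almost all of them. The same is true if the voltages $u_0^t$ are prescribed.

## III. Local Observability Analysis

### A. Graph Connectivity

The following condition depends on an integer $K\ge1$.

**Criterion 1.** *Every bus in $\mathcal O$ can be joined by a path to a bus in $\mathcal M$, so that no bus lies on more than $K$ of these paths.*

For $K=1$, this is the criterion of [1]. To test it, compute from the leaves upward

$$
\alpha_n=[n\in\mathcal O]+\sum_{k\in\mathrm{ch}(n)}\phi_k^+,\quad
\beta_n=\min\Big\{K,\ K[n\in\mathcal M]+\sum_{k\in\mathrm{ch}(n)}\phi_k^-\Big\},\quad
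\phi_n=\alpha_n-\beta_n .\tag{4}
$$

The next lemma is the max-flow min-cut theorem specialized to a tree. All lemmas are proved in the Appendix.

**Lemma 1.** *Criterion 1 holds if and only if $\phi_1\le0$ and $\alpha_n\le K$ for all $n$. If it fails, there are a connected set $\mathcal R\subseteq\mathcal N$ and a subset $\mathcal Q\subseteq\mathcal R$ such that $|\mathcal O\cap\mathcal R|>K|\mathcal Q|$, and $\mathcal Q$ contains every bus of $\mathcal R$ that is metered or adjacent to $\mathcal N\setminus\mathcal R$.*

### B. A Graph-Theoretic Characterization

**Theorem 1.** *For a radial topology and a placement $(\mathcal M,\mathcal C,\mathcal O)$, the following are equivalent:*

*(a) Criterion 1 holds.*

*(b) The grid is locally observable over $2K$ instants for every admissible impedance vector.*

*(c) The grid is locally observable over $2K$ instants for some uniform impedance vector.*

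*Under (a), statement (b) also holds for any prescribed substation voltages.*

Let $\kappa$ be the smallest $K$ satisfying Criterion 1.

**Corollary 1.** *For every admissible impedance vector, the least number of instants giving local observability lies between $\kappa$ and $2\kappa$. It is $2\kappa-1$ or $2\kappa$ for uniform impedances, and it is $2O$ if there is a single metered bus.*

Thus a load need not be adjacent to a meter, as it must be in [3, Th. 2]. Every placement becomes locally observable after at most $2O$ instants.

*Remark 1.* The converse in Theorem 1 cannot be asserted for generic impedances. Take the path $0$–$1$–$2$ with leaves $3,4$ attached to bus $2$, and let $\mathcal M=\{1,2\}$ and $\mathcal O=\{3,4\}$. Vertex-disjoint paths do not exist.

Suppose $z_1/z_2$ and $z_3/z_4$ are not real. Near the flat solution, $u_1$ and $u_2$ determine the power drawn by the two leaves, with an invertible derivative. This power is

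$$s_3+s_4+(z_3|s_3|^2+z_4|s_4|^2)/u_2+\text{higher-order terms}.$$

In the limit of small loads, two instants with different $u_2$ give both displayed coefficients. Their Jacobian with respect to $(s_3,s_4)$ is invertible whenever $s_3/s_4$ is not real. The CPF Jacobian for $T=2$ is therefore invertible at some operating point, and hence also generically invertible in the sense of [1]. This contradicts the "only if" part of [1, Th. 1].

### C. Rank of the Jacobian Matrix

The *trunk* consists of the buses of $\mathcal N$ on paths from the substation to meters. For a trunk bus $n$, let $\mathcal L_n$ consist of $n$ and the meter-free subtrees attached to it, and set $o_n=|\mathcal O\cap\mathcal L_n|$.

Suppose that only meters draw power, and define the *probing admittances* $y_m^t=\bar s_m^t/u_m^t$ and $\bar y_m^t=s_m^t/u_m^t$. Together with $u_0^t$, they determine the state through (2). Assign to each trunk bus $n$ a family of $2o_n$ pairs $(\chi_i,d_i)\in\mathbb C\times\mathbb Z_{\ge0}$, indexed by $i\in\mathcal I_n$. For every instant and trunk bus, consider the linear equations

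$$
\begin{aligned}
\xi_n&=\sum_{i\in\mathcal I_n}\gamma_i\chi_i^*u_n^{-d_i-1}+\sum_k\xi_k/a_k^2,\\
\bar\xi_n&=\sum_{i\in\mathcal I_n}\gamma_i\chi_iu_n^{-d_i-1}+\sum_k\bar\xi_k/\bar a_k^2,\\
\nu_{\pi(n)}&=\nu_n+z_n\xi_n/a_n+z_n^*\bar\xi_n/\bar a_n,\qquad \nu_n=0\ \text{ if }n\in\mathcal M .
\end{aligned}\tag{5}
$$

Here $k$ ranges over the trunk children of $n$. The unknowns $\nu,\xi,\bar\xi$ depend on the instant, whereas the unknowns $\gamma_i$ are common to all instants.

**Lemma 2 (Reduction to the trunk).** *For every admissible impedance vector, the pairs can be chosen with two properties:*

*(i) Within each $\mathcal I_n$, the $\chi_i$ sharing an exponent $d_i$ are linearly independent over $\mathbb R$.*

*(ii) Suppose that, for some independent complex $y_m^t,\bar y_m^t$ with all $a_n^t\bar a_n^t\ne0$, system (5) with $\nu_0^t=0$ has only the zero solution. Then the grid is locally observable with the given substation voltages.*

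**Lemma 3 (Rank of the trunk system).** *Under Criterion 1 and property (i), probing admittances as in (ii) exist for $T=2K$ and any substation voltages.*

**Lemma 4 (Obstructions).** *If Criterion 1 fails, the grid is not locally observable over $K$ instants. For uniform impedances, it is not locally observable over $2K$ instants either.*

Lemmas 2 and 3 give (a)⇒(b), the implication (b)⇒(c) is immediate, and Lemma 4 gives (c)⇒(a). This proves Theorem 1. The lower bounds in Corollary 1 follow from Lemma 4 with $K=\kappa-1$. For a single meter, $\kappa=O$ and $\mathbf H$ has only $T$ rows.

**Corollary 2.** *Suppose a connected meshed grid satisfies Criterion 1 with paths that avoid the substation and whose union has no cycle. Then it is locally observable over $2K$ instants for almost all line admittances.*

*Proof.* Extend the union to a spanning tree and set all other admittances to zero. By Theorem 1, applied to each feeder of this tree, a maximal minor of $\mathbf H$ has a non-zero Taylor coefficient at zero load and $u_0^t=1$. This coefficient is a rational function of the line conductances and susceptances, so it is non-zero almost everywhere. ∎

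Corollary 2 covers vertex-disjoint paths. It also covers the matchings of [3, Th. 2] into non-substation meters, now for the actual Jacobian.

## IV. Global Observability Analysis

In this section, competing solutions are unrestricted. They may have low voltages and loads of any size or sign.

**Criterion 2.** *No non-metered leaf has a non-metered parent, and no two non-metered leaves have both the same parent and the same line impedance.*

**Theorem 2.** *Fix a radial grid with any admissible impedances.*

*(a) If Criterion 2 holds and the grid is locally observable over $T$ instants, then the CPF problem over $T+1$ instants has exactly one solution at almost every operating point. In particular, $2\kappa+1$ instants suffice.*

*(b) If Criterion 2 fails, then for every horizon and almost every operating point, the CPF problem has a second solution with different loads.*

Here the substation voltages are among the variables to which "almost every" refers.

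*Remark 2.* The extra instant cannot be dropped in general. On the path $0$–$1$–$2$ with $\mathcal O=\{1\}$ and $\mathcal M=\{2\}$, the data determine $u_1^t$ and the power $\hat S^t$ entering line $2$. The only remaining constraint is the circle $|u_1^t+z_1^*(s_1+\hat S^t)|^2=u_0^tu_1^t$. For $T=2$, the two circles almost always cross transversally at the true load, so they meet again.

The proof of Theorem 2 rests on two lemmas. Fix a meter $m$.

**Lemma 5 (Large voltages).** *For fixed $(u_0,\mathbf s,\bar{\mathbf s})$, system (1) has finitely many complex solutions. Moreover, consider a sequence of complex solutions with bounded loads, $\bar{\mathbf s}=\mathbf s^*$, $u_0\to+\infty$, and $u_m/u_0\to1$. All but finitely many of them are normal.*

**Lemma 6 (Distinguishing loads).** *Under Criterion 2, the following holds for almost every $\mathbf s_{\mathcal O}$ and every $\tilde{\mathbf s}_{\mathcal O}\ne\mathbf s_{\mathcal O}$. The pairs $(u_0,\mathbf s_{\mathcal B})$ for which some solution of (1) with loads $(\mathbf s_{\mathcal B},\tilde{\mathbf s}_{\mathcal O})$ has $u_m=U_m(u_0,\mathbf s_{\mathcal B},\mathbf s_{\mathcal O})$ form a null set.*

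Lemma 5 implies that $T$ instants leave finitely many candidate loads, and Lemma 6 lets the last instant eliminate the false ones. The details close the Appendix.

## V. Conclusions

For even horizons, a path criterion verifiable in linear time decides whether a meter placement is locally observable for all impedances. A second criterion, involving only leaves, decides whether the state can be recovered uniquely. The results assume exact single-phase data and give no bound on conditioning. Whether $2\kappa-1$ instants suffice for a given placement is not settled here, nor are exact criteria for meshed grids.

## Appendix

The following standard facts are used.

- **F1.** A rational function of $(\mathbf y,\bar{\mathbf y})$ vanishing on a non-empty open subset of $\{\bar{\mathbf y}=\mathbf y^*\}$ is zero.
- **F2.** Square roots of distinct monic square-free polynomials, including $1$, are linearly independent over $\mathbb C(u)$.
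- **F3.** Projections of constructible complex sets are constructible (Chevalley's theorem). The preimage of such a set under a real-analytic map on a connected open domain is null or has null complement. Indeed, each defining polynomial vanishes there identically or on a null set.
- **F4.** A semialgebraic map with finite fibers preserves dimension. For a semialgebraic map on a set of dimension at most $D$, the values with infinite fibers form a set of dimension less than $D$ [8].

### Proof of Lemma 1

Suppose the inequalities hold. Inductively, all but $\phi_n^+$ non-metered buses in the subtree of $n$ can be routed to meters inside it. The remaining paths leave through line $n$, and there is room for $\phi_n^-$ paths to enter. Indeed, $\alpha_n$ paths start at $n$ or arrive from below, and $\beta_n$ can be absorbed at or below $n$. Bus $n$ thus carries at most $\max\{\alpha_n,\beta_n\}\le K$ paths. Since $\phi_1\le0$, Criterion 1 holds.

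Conversely, call bus $k$ saturated if $\beta_k=K$. Every meter is saturated. Define $\mathcal R_k$ recursively as $k$ together with the sets $\mathcal R_i$ of its children, keeping only children with $\phi_i>0$ when $k$ is saturated. By induction, $\phi_k$ equals $|\mathcal O\cap\mathcal R_k|$ minus $K$ times the number of saturated buses in $\mathcal R_k$.

If $\phi_1>0$, take $\mathcal R=\mathcal R_1$ and let $\mathcal Q$ be its saturated buses. If $\alpha_n>K$, do the same at $n$ after declaring $n$ saturated; the difference is then $\alpha_n-K>0$. In both cases the sets have the stated properties. Every path from $\mathcal O\cap\mathcal R$ to $\mathcal M$ meets $\mathcal Q$, so Criterion 1 fails. ∎

### Proof of Lemma 2

*Small loads.* Let $F(u;\mathbf s)$ be the total power, including losses, consumed by a rooted tree in its normal state when the root has squared voltage $u$. By scaling,

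$$F(u;\mathbf s)=\sum_{d\ge0}f_d(\mathbf s)u^{-d},$$

where $f_d$ is homogeneous of degree $d+1$ in $(\operatorname{Re}\mathbf s,\operatorname{Im}\mathbf s)$. Call $\hat{\mathbf s}$ *regular* if the real-linear map $\boldsymbol\delta\mapsto(Df_d(\hat{\mathbf s})\boldsymbol\delta)_{d\ge0}$ is injective.

At a regular point, any real subspace of perturbations has an echelon basis $\boldsymbol\delta_i$. That is, the first non-zero coefficient of $\boldsymbol\delta_i$ is $\chi_i=Df_{d_i}(\hat{\mathbf s})\boldsymbol\delta_i$, and the $\chi_i$ with equal exponents are independent over $\mathbb R$. As $\epsilon\to0$, both $F(u;\epsilon\hat{\mathbf s})$ and its $u$-derivative tend to zero, while

$$\epsilon^{-d_i}D_{\mathbf s}F(u;\epsilon\hat{\mathbf s})\boldsymbol\delta_i\longrightarrow\chi_iu^{-d_i}.\tag{6}$$

*Regular points exist.* Use induction on the tree, a single bus being trivial. Load the subtree of each child $k$ of the root with $\epsilon$ times a regular point, and add a fixed load $s_k^\circ$ at $k$. This addition does not change the derivatives in (6).

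Linear independence is an open condition, so it suffices to treat the limit $\epsilon\to0$. There, each child is a single load $s_k^\circ$ perturbed by a polynomial $\sigma_k$ in $1/u_k$, and the root load is perturbed by a constant. We must show that all these perturbations vanish if their total effect vanishes for all large $u$.

For one child, write $z_k^*s_k^\circ=p+jq$, $\lambda=|z_k|^2\ell_k$, and $\Delta=u^2-4pu-4q^2$. By (1), $u_k+\lambda=u-2p$ and $u_k\lambda=p^2+q^2$, so $u_k-\lambda=\sqrt\Delta$. The power entering line $k$ is

$$S_k'=\frac{u+2jq-\sqrt\Delta}{2z_k^*}.\tag{7}$$

Choose the $s_k^\circ$ so that every $q$ is non-zero and the polynomials $\Delta$ are distinct. They are then square-free. Since $1/u_k$ is proportional to $\lambda$, we can write $z_k^*\sigma_k=P(\lambda)+jQ(\lambda)$ with real polynomials $P,Q$. Differentiating (7) gives

$$z_k^*\,\delta S_k'=\frac{uP(\lambda)+2qQ(\lambda)}{\sqrt\Delta}+jQ(\lambda).$$

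If the total effect vanishes, F2 forces each of these expressions to be rational in $u$. Its real and imaginary parts are then invariant under $\sqrt\Delta\mapsto-\sqrt\Delta$, which exchanges $\lambda$ and $u_k$.

As $u\to\infty$, we have $\lambda\to0$ and $u_k\to\infty$. Hence $Q(\lambda)=Q(u_k)$ forces $Q$ to be constant. The real part gives $u\,(P(\lambda)+P(u_k))+4qQ=0$, which forces $P=0$ and then $Q=0$. The root perturbation vanishes too, completing the induction.

*Reduction.* Choose a regular point on each $\mathcal L_n$, and an echelon basis for the perturbations supported on $\mathcal O\cap\mathcal L_n$. This gives (i).

Under the hypothesis of (ii), a maximal minor of (5) is a non-zero rational function of the probing admittances. By F1, it is non-zero for some arbitrarily small $\mathbf y$ with $\bar{\mathbf y}=\mathbf y^*$. These admittances define normal states with loads only at meters. Add the constant loads $\epsilon\hat{\mathbf s}$ on every $\mathcal L_n$.

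Linearize (2) on the trunk with $\nu_n=\delta u_n/u_n$, $\xi_n=\delta\eta_n$, and $\bar\xi_n=\delta\bar\eta_n$. By (6), the equations for the kernel of $\mathbf H$ converge, after column scaling, to (5) with $\nu_0^t=0$. The terms $y_m\nu_m$ and $\bar y_m\nu_m$ drop out because $\nu_m=0$. Hence the kernel is zero for small $\epsilon>0$. ∎

### Proof of Lemma 3

The *branch* of a trunk bus $n$ consists of $n$, its trunk descendants, and the lines feeding them. Given its probing admittances and $\mathbf w=(u_{\pi(n)}^t)_t$, equations (5) for its buses form a linear system. Its *port admittances* are $\eta_n/a_n$ and $\bar\eta_n/\bar a_n$. The *port vector* of a solution collects, over all instants, the triples $\mathbf L(\nu_n,\xi_n,\bar\xi_n)$. Here, dropping the index $n$,

$$\mathbf L(\nu,\xi,\bar\xi):=\big(\nu+z\xi/a+z^*\bar\xi/\bar a,\ \ \xi/a^2,\ \ \bar\xi/\bar a^2\big).$$

A *model* specifies for each instant two numbers $(\eta,\bar\eta)$ and a subspace $\Lambda^t\subseteq\mathbb C^3$. The branch *approaches* the model if, for every $\varepsilon>0$ and compact $\mathcal W\subset(\mathbb C\setminus\{0\})^T$, there are probing admittances, with all $a_k^t\bar a_k^t\neq0$, such that:

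- the port admittances are within $\varepsilon$ of the specified numbers;
- for all $\mathbf w\in\mathcal W$, the port vector $\mathbf p$ of every non-zero solution satisfies $\operatorname{dist}(\mathbf p,\bigoplus_t\Lambda^t)<\varepsilon\|\mathbf p\|$.

In particular, $\mathbf p\ne\mathbf0$. A limit of approached models, with subspaces of fixed dimensions, is approached.

Group the instants into $K$ pairs. A pair has one of the following types if its first instant has the listed form. The constants $h\ne g$ have positive real parts.

| Type | $\eta$ | $\bar\eta$ | $\Lambda$ |
|---|---|---|---|
| 0 | free | free | $\{\mathbf 0\}$ |
| 1 | $h$ | free | $\langle(1,0,h^*-\bar\eta)\rangle$ |
| 2 | $h$ | $g^*$ | $\langle(1,0,h^*-g^*),\ (1,g-h,0)\rangle$ |

The second instant has the *mirror* form, obtained by exchanging barred and unbarred quantities and conjugating constants. Its free values are chosen independently. Only first instants are described below, and every operation is mirrored in the second.

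**Claim.** Assign type 2 to any $\phi_n^+$ pairs, type 0 to any $\phi_n^-$ pairs, and type 1 to the rest. There are constants for each pair such that the branch of $n$ approaches the resulting model for all choices of the free values.

The claim proves the lemma. Since $\phi_1\le0$, only types 0 and 1 occur at bus $1$, and their subspaces contain no non-zero vector with first entry zero. Taking $\mathcal W=\{(u_0^t)_t\}$ and small $\varepsilon$ excludes non-zero solutions with $\nu_0^t=0$.

We prove the claim by induction from the leaves of the trunk, which are meters. The pairs can be permuted, so one arrangement of types suffices.

*Step 1: Arrange the children.* By (4) and Lemma 1, $\alpha_n=o_n+\sum_k\phi_k^+\le K$, where the sum is over trunk children. Partition pairs $1,\dots,\alpha_n$ into $o_n$ *local* pairs and $\phi_k^+$ type-2 pairs for each child $k$.

Call pairs $1,\dots,\beta_n$ *pinned*. Place the children's type-0 pairs among them, so that they cover all pinned pairs if $n\notin\mathcal M$. This is possible by the definition of $\beta_n$.

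*Step 2: Merge at bus $n$.* Replace each child by its model, allowing its port vector to range over the model's subspace. Call the result the *ideal system*. For now, set $\gamma_i=0$ for $i\in\mathcal I_n$. The admittances $(\eta_n,\bar\eta_n)$ and the space of triples $(\nu_n,\xi_n,\bar\xi_n)$ fall into four cases.

- **A. Pinned, no type-2 child.** The meter at $n$, or a type-0 child, forces $\nu_n=0$ and makes both admittances free. The result has type 0.
- **B. Pinned, one type-2 child.** Both admittances are again free. The space is $\langle(0,g-h,g^*-h^*)\rangle$.
- **C. Not pinned, no type-2 child.** There is at least one child, and all children have type 1. The result has type 1.
- **D. Not pinned, one type-2 child.** The result has type 2.

For C and D, keep one child, namely the type-2 child in D, and set $\bar\eta=h^*$ for each of the others. Each of these has subspace $\langle(1,0,0)\rangle$ and merely adds its constant $h$ to the constants of the kept child. In every case, the triple at $n$ determines all the children's port vectors.

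*Step 3: Cross line $n$.* The map $\psi(h)=h/(1+zh)$ sends the open right half-plane injectively into itself. Direct calculation gives

$$\mathbf L(1,g-\eta,0)=\frac{1+zg}{a}\,\big(1,\psi(g)-\psi(\eta),0\big),$$

and the mirror identity also holds. Hence crossing the line preserves types, with constants transformed by $\psi$. Free port admittances take every value except $1/z$, or $1/z^*$ for barred ones. This suffices, since limits of models are allowed. In case B, keep arbitrary non-zero $a,\bar a$ for now.

*Step 4: Restore the local unknowns.* Local pairs belong to case A or C. Let $a\to\infty$ in case A and $\bar a\to\infty$ in case C, holding the other quantity fixed. The required admittance is free in both cases. Counting mirrors, $a$ diverges in $o_n$ instants and $\bar a$ in another $o_n$.

Choose the rates so that $a^t\bar a^t=\omega\rho_t$, with fixed $\rho_t>0$ and $\omega\to\infty$. Put $x_t=\rho_t/w^t$, so that $1/u_n^t=\omega x_t$. The unknown $\gamma_i$ contributes the port vector with blocks $(u_n^t)^{-d_i-1}\mathbf L(0,\chi_i^*,\chi_i)$. After division by $\omega^{d_i+1}$, its non-local blocks tend to zero. Its local blocks tend to

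$$
x_t^{d_i+1}\chi_i\,(z^*/\bar a,\ 0,\ 1/\bar a^2)\quad\text{if }a\to\infty,\qquad
x_t^{d_i+1}\chi_i^*\,(z/a,\ 1/a^2,\ 0)\quad\text{if }\bar a\to\infty.\tag{8}
$$

Let $\boldsymbol\Gamma$ be the $2o_n\times2o_n$ matrix of the scalar factors $x_t^{d_i+1}\chi_i$ and $x_t^{d_i+1}\chi_i^*$. By property (i), each exponent occurs at most twice. Assign each repeated exponent to one row of each kind, and assign the other exponents to the remaining rows. The coefficient of the corresponding monomial in $\det\boldsymbol\Gamma$ is, up to sign, a product of factors $\chi_i$, $\chi_i^*$, and $\chi_i\chi_{i'}^*-\chi_i^*\chi_{i'}$, the last for $d_i=d_{i'}$. All are non-zero by (i).

Thus $\det\boldsymbol\Gamma$ is a non-zero polynomial in the $x_t$. Choose the $\rho_t$ on sufficiently separated scales that its lexicographically leading monomial dominates throughout $\mathcal W$. Then $\boldsymbol\Gamma$ is invertible on $\mathcal W$, and the limiting columns span the direct sum of the directions in (8), one per local instant.

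In case A, the limiting port has $\eta=1/z$, free $\bar\eta$, and direction

$$(1,\ 0,\ 1/(z^*\bar a))=(1,\ 0,\ 1/z^*-\bar\eta).\tag{9}$$

This is type 1 with constant $1/z$.

In case C, the limiting port has $\eta=\psi(h)$ and $\bar\eta=1/z^*$. The direction from Step 3 tends to $(1,0,\psi(h)^*-1/z^*)$, and (8) adds $(1,1/z-\psi(h),0)$. Since $\psi(h)\ne1/z$, these are independent and give type 2.

A basis of ideal solutions therefore has port vectors converging, uniformly on $\mathcal W$, to a basis of the limiting subspace. So the ideal system meets both requirements for approaching this model once $\omega$ is large.

*Step 5: Restore the children.* Fix such an $\omega$. The vectors $(u_n^t)_t$, for $\mathbf w\in\mathcal W$, have a compact neighborhood in $(\mathbb C\setminus\{0\})^T$. Let the children approach their models on this neighborhood, with tolerances tending to zero. The port admittances at $n$ converge to the ideal ones.

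Suppose the distance requirement failed along such a sequence. Normalize each offending solution so that the tuple formed by $(\nu_n^t)_t$, $(\gamma_i)_{i\in\mathcal I_n}$, and the children's port vectors has norm one. This tuple is non-zero, because a child's zero port vector forces its solution to vanish. A subsequence converges, along with $\mathbf w$, to a non-zero ideal solution violating the requirement. This contradicts Step 4.

*Step 6: Finish case B.* In the approached models just obtained, let $a\to\infty$ in case B, with $\bar a$ fixed. Since $g\ne h$, the line spanned by $\mathbf L(0,g-h,g^*-h^*)$ tends to the line spanned by (9). These pairs become type 1.

Among pairs $1,\dots,\alpha_n$, the pinned ones now have type 1 and the others have type 2. Among the remaining pairs, the pinned ones have type 0 and the others have type 1. There are thus $\phi_n^+$ pairs of type 2 and $\phi_n^-$ of type 0, which proves the claim. ∎

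### Proof of Lemma 4

Take $\mathcal R,\mathcal Q$ from Lemma 1. By analyticity, it suffices to find a kernel vector of $\mathbf H$ at every operating point near the flat solution. Use load perturbations supported on $\mathcal O\cap\mathcal R$. They form a real space of dimension at least $2K|\mathcal Q|+2$.

For $T=K$, some non-zero perturbation satisfies the $2K|\mathcal Q|$ real conditions $\delta V_q^t=0$, $q\in\mathcal Q$. The buses of $\mathcal N\setminus\mathcal R$ then have unperturbed loads and unperturbed boundary voltages. Their principal submatrix of the bus admittance matrix is invertible, since its real part is positive definite. Near the flat solution their voltages are therefore unperturbed, and so are all meter readings.

For $T=2K$, let all impedances be positive multiples of $z$. Impose the $2K|\mathcal Q|+1$ real conditions

$$\delta u_q^t=0\quad(q\in\mathcal Q),\qquad \operatorname{Im}\Big(z^*\sum_k\delta s_k\Big)=0 .$$

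Again there is a non-zero solution. Subtrees hanging below $\mathcal R$ are unperturbed, because they are attached to $\mathcal Q$.

Let $n$ be the top bus of $\mathcal R$. If $n=1$, we are done. Otherwise $n\in\mathcal Q$. All losses are real multiples of $z$, so $\delta S_n^t=\tau^tz$ with $\tau^t$ real. Replace the subtree of $n$ by the load $S_n$. At the flat solution, the derivative of $u_n$ in the load direction $z$ is $-2\operatorname{Re}(c^*z)\ne0$, where $c$ is the impedance from $0$ to $n$. Hence $\delta u_n^t=0$ forces $\tau^t=0$ nearby, and the rest of the grid is unperturbed. ∎

### Proof of Lemma 5

Take any sequence of complex solutions with bounded loads. Pass to a subsequence on which each $u_n$ is bounded or tends to infinity in modulus. Let $\mathcal H$ be the cone consisting of $0$ and the reciprocals of admissible impedances. We show by induction that each line $n$ satisfies one of two alternatives:

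- $u_{\pi(n)}$ and all variables on or below line $n$ are bounded;
- $u_{\pi(n)}$ diverges, and $(\bar S_n+z_n^*\ell_n,\ S_n+z_n\ell_n)/u_{\pi(n)}\to(g_n,g_n^*)$ for some $g_n\in\mathcal H$.

If $u_n$ is bounded, then so are $S_n$ and $\bar S_n$, and hence $u_{\pi(n)}-|z_n|^2\ell_n$ is bounded. Either the first alternative holds, or the second holds with $g_n=1/z_n$.

If $u_n$ diverges, then $(\eta_n,\bar\eta_n)\to(h_n,h_n^*)$ with $h_n=\sum_{k\in\mathrm{ch}(n)}g_k$. Consequently

$$u_{\pi(n)}/u_n\to|1+z_nh_n|^2\ge1,$$

with equality only for $h_n=0$. The second alternative holds with $g_n=h_n/(1+z_nh_n)$.

For fixed $u_0$ and loads, the solution set is thus a bounded complex affine variety, and hence finite.

Now let $u_0\to\infty$ and $u_m/u_0\to1$. All voltages on the path to $m$ diverge, and the product of the above ratios is one. So $h_1=0$. Whenever $h_n=0$, every child has $g_k=0$, so that $u_k$ diverges and $h_k=0$. Dividing the solutions by $u_0$ therefore makes them converge to the flat solution. As this holds along a subsequence of any subsequence, it holds for the whole sequence. The complex implicit function theorem shows that the solutions are eventually normal. ∎

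### Proof of Lemma 6

Suppose the set is not null. We show that $\tilde{\mathbf s}_{\mathcal O}=\mathbf s_{\mathcal O}$.

*Step 1: Pass to normal solutions.* For fixed $\mathbf s_{\mathcal O}$, the slice of $\mathcal D$ is connected. Indeed, increasing $u_0$ stays within $\mathcal D$, and any bounded set of loads is allowed for large $u_0$. By F3, a complex solution with the competing loads and the same $u_m$ exists almost everywhere on this slice.

For almost every $\mathbf s_{\mathcal B}$, such solutions exist along a sequence $u_0\to\infty$, and Lemma 5 makes them eventually normal. By scaling, every homogeneous Taylor term of $U_m(1,\cdot)$ takes equal values at $(\mathbf s_{\mathcal B},\mathbf s_{\mathcal O})$ and $(\mathbf s_{\mathcal B},\tilde{\mathbf s}_{\mathcal O})$. This extends to all $\mathbf s_{\mathcal B}$ by continuity. Homogeneity then gives, for small $\mathbf s_{\mathcal B}$ and $\epsilon$,

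$$U_m(1,\mathbf s_{\mathcal B},\epsilon\mathbf s_{\mathcal O})=U_m(1,\mathbf s_{\mathcal B},\epsilon\tilde{\mathbf s}_{\mathcal O}).\tag{10}$$

*Step 2: Identify aggregate loads.* Call a bus of $\mathcal N$ a *core* bus if its subtree meets $\mathcal B$. By Criterion 2, every other bus is a non-metered leaf with parent in $\mathcal B$. For a core bus $n\in\mathcal O$, put $G_n(u)=s_n$. For $n\in\mathcal B$, let $G_n(u)$ be the power sent to its non-metered leaves when $u_n=u$. Define $\tilde G_n$ likewise.

Suppose these functions differ. Let $d$ be the smallest exponent for which some $G_n-\tilde G_n$ has a non-zero coefficient of $u^{-d}$, and denote these coefficients by $\theta_n$. The two states in (10) agree on the core through order $\epsilon^d$. Their difference at order $\epsilon^{d+1}$ is the linear response, at $\epsilon=0$, to the load perturbations $\theta_nu_n^{-d}$. This response has $\delta u_0=\delta u_m=0$.

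Let only one bus $b\in\mathcal B$ draw power, with a small current $I$. Number the path from the substation to $b$ as $0,\dots,L$, and let $c_i$ be the impedance from $0$ to $i$. Then $V_i=1-c_iI$. Side subtrees carry no current. Their perturbations therefore add up at the path buses, giving $\sigma_k=\mu_ku_k^{-d}$, where $\mu_k$ sums $\theta_n$ over bus $k$ and its side subtrees.

Choose the angle reference of the perturbation so that $\delta V_L=\nu V_L/2$ with $\nu$ real. Ohm's law gives

$$\delta V_i=\frac\nu2\big(V_L-(c_L-c_i)I\big)+\sum_{k>i}(c_k-c_i)\frac{\sigma_k^*}{V_k^*}.$$

Thus $\delta u_i=\nu A_i+B_i$, where

$$A_i=u_L-|c_L-c_i|^2|I|^2,\qquad B_i=2\operatorname{Re}\sum_{k>i}(c_k-c_i)^*\mu_ku_k^{-d}\,V_i/V_k .$$

Suppose that $\delta u_p=0$ for a fixed $p\ge1$ and all small $I$. Then $A_0B_p=A_pB_0$. By F1, this is an identity in independent variables $I,\bar I$. At $\bar I=0$ we have $A_0=A_p=V_L$, so $B_0=B_p$, where now

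$$B_i=\sum_{k>i}V_k^{-d}\Big((c_k-c_i)^*\mu_k\frac{V_i}{V_k}+(c_k-c_i)\mu_k^*\Big).$$

The $c_k$, $k\ge1$, are distinct and non-zero. Multiplying $B_0-B_p$ by $V_k^{d+1}$ and letting $I\to1/c_k$ gives

$$\mu_k\big(|c_k|^2-[k>p]\,|c_k-c_p|^2\big)=0 .$$

The second factor is positive by admissibility. Hence every $\mu_k$ vanishes. Equivalently, $\theta$ sums to zero over the subtree of every bus on the path.

Apply this first with $b=m$ and $p=L$. For any other $b$, let $p\ge1$ be the last bus shared by the paths to $b$ and $m$. The lines between $p$ and $m$ carry no perturbation of power, by the subtree sums just shown to vanish. So $\delta u_p=\delta u_m=0$, and the argument applies again. All core subtree sums vanish, and hence all $\theta_n$ do. This contradiction shows that $G_n=\tilde G_n$ for every core bus.

*Step 3: Separate the leaves.* Only the non-metered leaves of each $n\in\mathcal B$ remain. By (7),

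$$G_n(u)=\sum_k\frac{u+2jq_k-\sqrt{\Delta_k}}{2z_k^*},\qquad z_k^*s_k=p_k+jq_k .$$

For almost every $\mathbf s_{\mathcal O}$, the $\Delta_k$ are distinct and square-free, and no non-empty subsum of the numbers $q_k/z_k^*$ vanishes. By F2, the $\tilde\Delta_k$ are a permutation of the $\Delta_k$, and this permutation preserves impedances. Criterion 2 makes it the identity. Thus $\tilde p_k=p_k$ and $\tilde q_k=\pm q_k$. Equality of the rational parts excludes any sign change. ∎

### Proof of Theorem 2

*(a)* Let $D$ be the dimension of the set of operating points over $T$ instants. Consider all $T$-tuples of physical solutions of (1) sharing their non-metered loads. By Lemma 5 and F4, they form a semialgebraic set of dimension at most $D$. The data admitting infinitely many such tuples form a set of dimension less than $D$.

By local observability, the map from operating points to data is an immersion almost everywhere. Almost every operating point therefore leaves finitely many candidate load vectors. Lemma 6 and Fubini's theorem show that instant $T+1$ almost always eliminates every false candidate.

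It remains to identify the states. Consider the complex solutions of (1) for which a different complex solution has the same $(u_0,\mathbf s,\bar{\mathbf s},u_m)$. They form a constructible set. By Lemma 5 and scaling, this set contains no normal solution with $\|\mathbf s\|/u_0$ sufficiently small. By F3, it contains the normal solution only on a null subset of $\mathcal D$.

So, almost always, every instant has a unique solution of (1), and its voltages are non-zero. The relations $V_{\pi(n)}=a_nV_n$ and $V_0>0$ then determine the phasors.

*(b)* Suppose a leaf $k$ and its parent $n$ are both non-metered. At each instant, replace $V_k$ by $V_k^*V_n/V_n^*$. This conjugates $z_k^*s_k=V_k(V_n-V_k)^*$ and preserves the loss on line $k$. Only two loads change:

$$\tilde s_k=\frac{z_k}{z_k^*}s_k^*,\qquad \tilde s_n=s_n+s_k-\tilde s_k .$$

Both are independent of time, and all data are unchanged. The loads differ unless $z_k^*s_k$ is real.

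If instead two non-metered leaves share a parent and a line impedance, exchange their loads and voltages. This gives a different solution unless their loads are equal. ∎
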